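# A Short Convergence Proof for an Implicit Method for Hierarchical Variational Inequalities

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the convergence theorem of Ceng, Ansari, Wong, and Yao for a perturbed implicit iteration with finitely many nonexpansive mappings on a real Hilbert space. Under their hypotheses, which include a common fixed point, summable perturbation parameters, and weights bounded away from $0$ and $1$, the iterates converge weakly to a common fixed point. We show that their additional little-$o$ condition on the residuals makes the step lengths summable. In that case the iterates converge in norm, and a direct passage to the limit gives the variational inequality. The argument rests on one elementary inequality for nonexpansive mappings.

## 1. Introduction

Consider a real Hilbert space $H$, a nonempty closed convex set $D\subseteq H$, and an operator $A:H\to H$. The associated *variational inequality* [1] has the solution set

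$$\mathrm{VI}(D,A):=\{x^*\in D:\ \langle Ax^*,y-x^*\rangle\ge 0\ \text{ for all } y\in D\}. \tag{1.1}$$

The problem is called *hierarchical* when $D$ is itself described by fixed point equations. Here $D=\bigcap_{i=1}^N\mathrm{Fix}(T_i)$, where $T_1,\dots,T_N:H\to H$ are nonexpansive. We extend this family periodically by $T_{n+N}:=T_n$.

For a strongly monotone Lipschitz operator, Yamada [2] solved the problem by the hybrid steepest-descent method, and Xu and Kim [3] proved convergence under a different condition on the parameters. To find a point of $D$, Xu and Ori [4] used the implicit recursion

$$x_n=\alpha_nx_{n-1}+(1-\alpha_n)T_nx_n. \tag{1.2}$$

Zeng and Yao [5] perturbed it by a strongly monotone Lipschitz operator $F$. Ceng, Ansari, Wong, and Yao [6] then added a forward step for an inverse-strongly monotone operator $A$:

$$x_n=\alpha_nx_{n-1}+(1-\alpha_n)\bigl[T_n\tilde x_n-\lambda_n\mu F(T_n\tilde x_n)\bigr],\qquad \tilde x_n:=x_n-\beta_nAx_n. \tag{1.3}$$

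Their main result [6, Theorem 3.1] assumes $\mathrm{VI}(D,A)\neq\emptyset$ and the parameter conditions (3.1) below, with $\beta_n>0$. It states that $\{x_n\}$ converges weakly to a point of $D$, and that this point belongs to $\mathrm{VI}(D,A)$ if $\|x_n-T_n\tilde x_n\|=o(\beta_n)$. Their proof, the only one we know, calls on a contraction estimate from [3], a lemma on recursive inequalities, the demiclosedness principle, Opial's property, and Minty's reformulation of (1.1).

Our approach draws on the theory of the proximal point algorithm [7]. It is known that (1.2) is a resolvent step for $I-T_n$; see [8, 9] for the case of one mapping. Products of resolvents or firmly nonexpansive mappings with summable errors are treated in [10, 11]. From this theory we take the basic distance estimate, together with the classical way of showing that there is only one weak cluster point, which goes back to Opial [12]. Little-$o$ hypotheses of the above kind, and the idea of dividing by the small parameter, appear in the work of Moudafi [13] and Iiduka [14].

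In this paper we prove the whole of [6, Theorem 3.1], quoting only Banach's contraction principle and the fact that bounded sequences in $H$ have weakly convergent subsequences. Two observations make the proof short. First, the entire bracket in (1.3) is a nonexpansive function of $x_n$. To obtain weak convergence, we therefore need to estimate the perturbation only at points that do not depend on $n$. Second, the little-$o$ hypothesis implies $\sum_n\|x_n-x_{n-1}\|<\infty$. This reduces the variational inequality to a limit in norm, and it improves the second conclusion of [6, Theorem 3.1] from weak to strong convergence.

## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for norm and weak convergence, and $I$ is the identity on $H$. A mapping is *nonexpansive* if it is $1$-Lipschitz. Given $\gamma>0$, we call $B:H\to H$

- *$\gamma$-strongly monotone* if $\langle Bx-By,x-y\rangle\ge\gamma\|x-y\|^2$ for all $x,y$;
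- *$\gamma$-inverse-strongly monotone* if $\langle Bx-By,x-y\rangle\ge\gamma\|Bx-By\|^2$ for all $x,y$.

By the Cauchy–Schwarz inequality, a mapping of the second kind is $(1/\gamma)$-Lipschitz. Directly from the definitions, a $\kappa$-Lipschitz, $\eta$-strongly monotone mapping is $(\eta/\kappa^2)$-inverse-strongly monotone.

We need just one lemma, which is classical; see [15].

**Lemma 2.1.** *For $R:H\to H$, the mapping $I-R$ is nonexpansive if and only if*

$$\|Rx-Ry\|^2\le 2\langle Rx-Ry,x-y\rangle,\qquad\forall x,y\in H. \tag{2.1}$$

*In particular, $I-sB$ is nonexpansive if $B$ is $\gamma$-inverse-strongly monotone and $0\le s\le2\gamma$.*

*Proof.* Expanding the left side of $\|(x-y)-(Rx-Ry)\|^2\le\|x-y\|^2$ shows that this inequality is the same as (2.1). For $R=sB$, (2.1) holds because $s^2\le 2s\gamma$. $\square$

## 3. The Iterative Scheme and Its Convergence

The following assumptions are in force throughout this section. The mappings $T_1,\dots,T_N:H\to H$ are nonexpansive, with $D:=\bigcap_{i=1}^N\mathrm{Fix}(T_i)\ne\emptyset$. The mapping $A:H\to H$ is $\alpha$-inverse-strongly monotone, and $F:H\to H$ is $\kappa$-Lipschitz and $\eta$-strongly monotone, where $\alpha,\kappa,\eta>0$. The starting point $x_0\in H$ is arbitrary, and for all $n\ge1$,

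$$\begin{gathered}
0<\mu<\frac{2\eta}{\kappa^2},\qquad 0<a\le\alpha_n\le b<1,\\
0\le\beta_n\le\lambda_n<1,\qquad \beta_n\le2\alpha,\qquad \sum_{n=1}^\infty\lambda_n<\infty.
\end{gathered} \tag{3.1}$$

These are the assumptions of [6, Theorem 3.1], except that we permit $\beta_n=0$ and do not require $\mathrm{VI}(D,A)\neq\emptyset$.

Put

$$S_n:=(I-\lambda_n\mu F)\,T_n\,(I-\beta_nA),\qquad R_n:=I-S_n.$$

By Lemma 2.1, $S_n$ is a composition of three nonexpansive mappings, and hence $R_n$ satisfies (2.1). The mapping $x\mapsto\alpha_nx_{n-1}+(1-\alpha_n)S_nx$ is a contraction, so (1.3) determines $x_n$ uniquely. We rewrite (1.3) as

$$x_{n-1}-x_n=c_nR_nx_n,\qquad c_n:=\frac{1-\alpha_n}{\alpha_n}\in\Bigl[1-b,\frac1a\Bigr]. \tag{3.2}$$

For $z\in H$, the point $(I-\lambda_n\mu F)T_nz$ lies within $\beta_n\|Az\|$ of $S_nz$, by nonexpansiveness, and at distance $\lambda_n\mu\|F(T_nz)\|$ from $T_nz$. Thus

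$$\|S_nz-T_nz\|\le\lambda_nK(z),\qquad K(z):=\|Az\|+\mu\max_{1\le i\le N}\|F(T_iz)\|. \tag{3.3}$$

**Theorem 3.1.** *Under the assumptions of this section, the sequence given by (1.3) has the following properties.*

(a) *It converges weakly to some $x^*\in D$.*

(b) *If, moreover, $\beta_n>0$ for all $n$ and $\|x_n-T_n\tilde x_n\|=o(\beta_n)$, then $x_n\to x^*$ in norm and $x^*\in\mathrm{VI}(D,A)$.*

*Proof.* (a) Fix $p\in D$, and set $w_n:=c_n(R_nx_n-R_np)$ and $\varepsilon_n:=\lambda_nK(p)/a$. Then $\langle w_n,x_n-p\rangle\ge0$ by (2.1), and $\|c_nR_np\|\le\varepsilon_n$ by (3.3). Using (3.2), we obtain

$$\begin{aligned}
\|x_n-p\|^2+\|w_n\|^2&\le\|x_n-p+w_n\|^2\\
&=\|x_{n-1}-p-c_nR_np\|^2\le\bigl(\|x_{n-1}-p\|+\varepsilon_n\bigr)^2.
\end{aligned} \tag{3.4}$$

Hence the nonnegative sequence $\|x_n-p\|+\sum_{j>n}\varepsilon_j$ is nonincreasing. So $\|x_n-p\|$ converges for every $p\in D$, and $\{x_n\}$ is bounded. Returning to (3.4), we see that $w_n\to0$. Since $R_np\to0$, the identity and bounds in (3.2) give

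$$R_nx_n\to0,\qquad x_{n-1}-x_n\to0. \tag{3.5}$$

Let $q$ be a weak cluster point, say $x_{n_k}\rightharpoonup q$, and fix $i\in\{1,\dots,N\}$. By (3.5), increasing each $n_k$ by at most $N-1$ does not change the weak limit, so we may assume that $T_{n_k}=T_i$ for all $k$. Then $v_k:=R_{n_k}x_{n_k}-R_{n_k}q\to T_iq-q$ in norm, by (3.3) and (3.5). As $x_{n_k}-q\rightharpoonup0$, inequality (2.1) yields

$$\|T_iq-q\|^2=\lim_{k\to\infty}\|v_k\|^2\le2\lim_{k\to\infty}\langle v_k,x_{n_k}-q\rangle=0. \tag{3.6}$$

Thus every weak cluster point lies in $D$. If $q$ and $q'$ are two of them, then

$$2\langle x_n,q-q'\rangle=\|x_n-q'\|^2-\|x_n-q\|^2+\|q\|^2-\|q'\|^2 \tag{3.7}$$

converges. Evaluating the limit along the two subsequences gives $\langle q,q-q'\rangle=\langle q',q-q'\rangle$, that is, $q=q'$. The bounded sequence $\{x_n\}$ therefore converges weakly to a point $x^*\in D$.

(b) Put $e_n:=x_n-T_n\tilde x_n$, so that $e_n/\beta_n\to0$. Since $\beta_n\le\lambda_n$, $\{x_n\}$ is bounded, and $F$ is Lipschitz, (3.2) shows that

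$$\|x_{n-1}-x_n\|=c_n\|e_n+\lambda_n\mu F(x_n-e_n)\|=O(\lambda_n). \tag{3.8}$$

These numbers are summable. Hence $x_n\to x^*$ in norm, and consequently $Ax_n\to Ax^*$ and $\tilde x_n\to x^*$. For $y\in D$, apply (2.1) to $I-T_n$ at the points $\tilde x_n$ and $y$:

$$0\le\frac{\langle\tilde x_n-T_n\tilde x_n,\ \tilde x_n-y\rangle}{\beta_n}
=\Bigl\langle\frac{e_n}{\beta_n}-Ax_n,\ \tilde x_n-y\Bigr\rangle\longrightarrow\langle Ax^*,y-x^*\rangle. \tag{3.9}$$

Therefore $x^*\in\mathrm{VI}(D,A)$. $\square$

**Corollary 3.2** (Zeng and Yao [5, Theorem 2.1]). *With $T_i$, $F$, $\mu$, $\alpha_n$, and $\lambda_n$ as above, the sequence given by*

$$x_n=\alpha_nx_{n-1}+(1-\alpha_n)\bigl[T_nx_n-\lambda_n\mu F(T_nx_n)\bigr] \tag{3.10}$$

*converges weakly to a point of $D$.*

*Proof.* Take $A=0$ and $\beta_n=0$ in Theorem 3.1(a). $\square$

Estimate (3.4) also yields the criterion for strong convergence in [6]. No little-$o$ hypothesis is needed here.

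**Theorem 3.3** (see [6, Theorem 3.4]). *Under the assumptions of this section, suppose that $C:=\mathrm{VI}(D,A)$ is nonempty, and write $d(x,C):=\inf_{p\in C}\|x-p\|$. The sequence given by (1.3) has a norm limit in $C$ exactly when $\liminf_{n\to\infty}d(x_n,C)=0$.*

*Proof.* Necessity is immediate. For sufficiency, choose $n_k\to\infty$ and $p_k\in C$ with $\|x_{n_k}-p_k\|\to0$. The sequence $\{p_k\}$ is bounded because $\{x_n\}$ is. Since $A$, $F$, and the $T_i$ are Lipschitz, $\{K(p_k)\}$ is bounded too. Taking square roots in (3.4) with $p=p_k$ and iterating, we get

$$\sup_{m\ge n_k}\|x_m-p_k\|\le\|x_{n_k}-p_k\|+\frac{K(p_k)}{a}\sum_{j>n_k}\lambda_j\longrightarrow0. \tag{3.11}$$

Thus $\{x_n\}$ is a Cauchy sequence, and $\{p_k\}$ converges to the same limit. This limit lies in $C$, which is closed because $D$ is closed and $A$ is continuous. $\square$

*Remark 3.4.* The proof of Theorem 3.1 compares with the original as follows.

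| Task | Argument in [6] (numbering of [6]) | Argument here |
|---|---|---|
| Distances converge and residuals vanish | (3.6)–(3.20), with Lemmas 2.5 and 2.6 | (3.3)–(3.5) |
| Weak cluster points lie in $D$ and coincide | Demiclosedness principle, Opial's property, and (3.21) | (3.6) and (3.7) |
| The limit solves the variational inequality under the little-$o$ hypothesis | (3.22)–(3.24) and Minty's reformulation; weak convergence | (3.8) and (3.9); norm convergence |

One could also treat (1.3) as an inexact form of (1.2) and turn to general results such as those in [10]. That route needs a preliminary proof of boundedness, since the errors $S_nx_n-T_nx_n$ depend on the iterates. It then leaves the convergence argument inside the quoted theorem and does not address (b). Working with $R_n$ itself gives boundedness, convergence of the distances, and (3.5) from the single estimate (3.4).
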